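# Gap-Free Adaptive Simultaneous Diagonalization of Matrix Sequences at a Nearly Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a finite-sample theorem for the adaptive simultaneous diagonalization of two $d\times d$ symmetric matrices $A$ and $B$, observed through random sequences $\{A_k\}$ and $\{B_k\}$. Chatterjee and Roychowdhury obtained convergence, without a rate, for a cascade of an adaptive $A^{-1/2}$ recursion and an adaptive eigenvector rule. We analyze this cascade with the first stage averaged and with Oja's rule as the second stage. We assume that $A$ is positive definite, that the samples are bounded, that each $A_k$ is nonnegative definite, and that the conditional means of the samples are close to $A$ and $B$. The gains depend on the sample size $n$, the confidence level and known bounds on the data. With high probability, one pass gives a matrix $\Phi_n$ for which $\Phi_n^TA\Phi_n-I$ and $\Phi_n^TB\Phi_n-\Lambda$ are of order $n^{-1/2}$, plus the bias of the data, in spectral norm and up to logarithmic factors. Here $\Lambda$ is the ordered matrix of generalized eigenvalues. The bound covers all $d$ columns at once and needs no eigenvalue gap. For unbiased samples, the combined error is minimax optimal up to logarithmic factors. A pair of rank-one samples costs $O(d^2)$ operations.

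**Index Terms**—Adaptive generalized eigen-decomposition, simultaneous diagonalization, gap-free bounds, matrix martingales.

## 1 Introduction

Let $A$ and $B$ be real symmetric $d\times d$ matrices, with $A$ positive definite. There is a matrix $\Phi$ with
$$\Phi^TA\Phi=I,\qquad \Phi^TB\Phi=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d .$$
We wish to compute $\Phi$ and $\Lambda$ online from noisy samples $(A_k,B_k)$.

Chatterjee and Roychowdhury [5] proposed two recursions that run together. The first produces an estimate $W_k$ of $A^{-1/2}$. The second extracts eigenvectors $V_k$ from the samples $W_{k-1}B_kW_{k-1}$. Their main theorem states that $W_kV_k\to\Phi$ with probability one. We give a quantitative theorem for a cascade of this form.

### 1.1 Need for Finite-Sample and Gap-Free Guarantees

The theorem of [5] leaves three difficulties. First, it gives no sample size; finite-sample performance is left open there.

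Second, it rests on Sanger's theorem [16], which assumes distinct eigenvalues. Individual eigenvectors cannot be estimated accurately when eigenvalues nearly coincide. Approximate diagonalization remains meaningful in that case, and its cost should not depend on the gaps.

Third, it assumes that the smallest singular value of $[A_k\ \cdots\ A_{k+d-1}]$ is bounded away from zero. For $d\ge2$, this fails almost surely for every independent, identically distributed (i.i.d.) sequence $A_k=x_kx_k^T$, because $d$ consecutive samples eventually fall arbitrarily near one point of the support.

### 1.2 Examples With Repeated Eigenvalues

In linear discriminant analysis with $r$ classes, the mixture scatter $B$ and the within-class scatter $A$ differ by a matrix of rank at most $r-1$. The eigenvalue $1$ therefore has multiplicity at least $d-r+1$. The same happens in the detection of a low-rank signal, where $A$ is the correlation matrix of the interference and $B$ also includes the signal. Both applications in [5] thus have large multiple eigenvalues. Nothing prevents the leading eigenvalues from clustering as well.

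### 1.3 State of the Art Methods for Generalized Eigen-Decomposition

For the $A^{-1/2}$ recursion, Godichon-Baggioni, Lu and Portier [9] prove strong consistency of a truncated version and of its average. They allow unbounded data and leave a nonasymptotic analysis open.

For pencils, Gao et al. [6] and Bhatia et al. [3] obtain streaming rates for the leading canonical pair or generalized eigenvector. They need only $O(d)$ memory, but they require a gap. Gemp, Chen and McWilliams [8] treat several generalized eigenvectors, with asymptotic guarantees.

For $A=I$, the closest work concerns Oja's rule [14]. Allen-Zhu and Li [1] give gap-free bounds for a leading subspace, in a Frobenius-norm measure. Huang, Niles-Weed and Ward [12] treat updates of arbitrary rank under a gap. Gu et al. [11] give near-optimal gap-free rates for a leading vector with such updates. Xu and Li [20] obtain sharp operator-norm rates for a leading subspace of sub-Gaussian data.

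These rates concern one leading vector or subspace. We know of no earlier spectral-norm bound at the statistical rate for a complete diagonalization by stochastic approximation, even when $A=I$. The batch solution attains this rate, with fewer logarithms, by solving a $d\times d$ eigenproblem.

### 1.4 The Complete Diagonalization Theorem

Our main result is Theorem 2. Consider its simplest case, with i.i.d. unbiased samples such that
$$0\preceq A_k\preceq \rho\mu I,\qquad 0\preceq B_k\preceq b\mu I,\qquad A\succeq\mu I,\qquad \lambda_1\le\lambda_* .$$
For small $\epsilon$, a sample of size $(\rho+b/\lambda_*)/\epsilon^2$, times logarithmic factors, gives with high probability
$$\|\Phi_n^TA\Phi_n-I\|\le\epsilon,\qquad \|\Phi_n^TB\Phi_n-\Lambda\|\le\epsilon\lambda_* .$$
The same run resolves every gap in the spectrum, although its gains depend on none of them. The general theorem also allows indefinite $B_k$ and dependent samples with a small conditional bias.

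We make three changes to the algorithm of [5].

1. We average $W_k$, following Polyak and Juditsky [15].
2. We use Oja's rule in the second stage. A change of eigenvector rule is allowed in [5].
3. We choose gains for a given horizon. The gain of the second stage ends with an exponential decay, as in the step-decay schedules for least squares [7].

Both stages run from the first sample, on the same data.

The main step of the proof writes the whole random product in Oja's rule as $Le^{TC}U$. Here $C$ is the whitened form of $B$, the matrices $L$ and $U$ are triangular and close to $I$, and $L$ nearly commutes with $C$. The factorization needs no gap and tolerates the bias that the first stage introduces. It is a stochastic counterpart of Wilkinson's analysis of the QR algorithm [19]. The final step uses an argument of Kahan [13].

Section 2 proves the estimate that we need for the first stage. Section 3 gives the algorithm and the main theorem. Section 4 derives eigenvector bounds, convergence with probability one, and a lower bound. Section 5 concludes.

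## 2 Adaptive Computation of $A^{-1/2}$ and a Martingale Proof

Fix a horizon $n$ and $\delta\in(0,1)$, and put
$$\ell=\log(edn/\delta),\qquad S=A^{1/2}.$$
The samples are adapted to a filtration $\{\mathcal F_k\}$, and $E_{k-1}$ denotes expectation given $\mathcal F_{k-1}$. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. The letter $K$ denotes absolute constants that may change from line to line.

**ASSUMPTION (A1).** *We have $\mu I\preceq A\preceq aI$ with $\mu>0$. Almost surely, for $k\le n$,*
$$0\preceq A_k\preceq aI,\qquad (1-\beta_A)A\preceq E_{k-1}A_k\preceq(1+\beta_A)A .$$

Put $\rho=a/\mu$ and $\alpha=\sqrt{\rho/n}+\beta_A$. The recursion of [5] and its average are
$$W_k=W_{k-1}+\eta\,(I-W_{k-1}A_kW_{k-1}),\qquad \bar W_k=\frac1k\sum_{j=0}^{k-1}W_j . \tag{1}$$
We take $W_0=\mu^{-1/2}I$ and $\eta=(an)^{-1/2}$. Note that $\bar W_k$ is $\mathcal F_{k-1}$-measurable.

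The second stage needs $S\bar W_k$ to be close to $I$. We establish this in three steps:

1. summing (1) bounds $\|S\bar W_k\|$ from above;
2. summing the recursion for $W_k^{-1}$ bounds $\bar W_k$ from below;
3. an interpolation argument combines the two bounds.

**LEMMA 1.** *Let $Y_j$ be adapted $d\times d$ matrices with $0\preceq Y_j\preceq yI$. Let $0<\theta\le1$ and $u>0$. With probability at least $1-2de^{-u}$, for all $k$,*
$$\pm\sum_{j\le k}(Y_j-E_{j-1}Y_j)\preceq\theta\sum_{j\le k}E_{j-1}Y_j+\frac{yu}{\theta}I .$$

**PROOF.** For symmetric martingale differences with $\|X_j\|\le1$, the process $\operatorname{tr}\exp\sum_{j\le k}(X_j-E_{j-1}X_j^2)$ is a supermartingale starting at $d$ [18, Lemmas 2.1 and 3.2]. Take $X_j=\pm\theta(Y_j-E_{j-1}Y_j)/y$, for which $E_{j-1}X_j^2\preceq\theta^2E_{j-1}Y_j/y$. Now apply the maximal inequality for nonnegative supermartingales. ∎

**LEMMA 2.** *Let $W$ be symmetric, and let $\kappa$ be the condition number of $A$. If $\|SW\|\le1+\epsilon$ and $W\succeq(1-\epsilon)S^{-1}$, then $\|SW-I\|\le5\epsilon(2+\log\kappa)$.*

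**PROOF.** The entire function $f(z)=S^zWS^{1-z}$ is bounded on the strip $0\le\operatorname{Re}z\le1$. On both edges its norm equals $\|SW\|$. By the three-lines theorem, $\|f\|\le1+\epsilon$ on the strip.

Put $G(z)=(1+\epsilon)I-f(z)$. For a complex unit vector $w$, the function $g=w^*Gw$ has nonnegative real part on the strip, and $g(1/2)\in[0,2\epsilon]$. Map the strip onto the unit disc by $\xi=\tan(\frac\pi2(z-\frac12))$. The Herglotz representation bounds $|g|$ by $g(1/2)(1+|\xi|)/(1-|\xi|)$. Hence, for $0<t\le1/2$,
$$|g(1-t)|\le2\epsilon\cot(\pi t/2)\le 4\epsilon/(\pi t).$$
The norm is at most twice the numerical radius, so $\|G(1-t)\|\le8\epsilon/(\pi t)$. Since $G(1)=S^tG(1-t)S^{-t}$, we obtain
$$\|SW-I\|\le\epsilon+8\epsilon\kappa^{t/2}/(\pi t).$$
Take $t=1/(2+\log\kappa)$. ∎

**THEOREM 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let A1 hold, let $\ell\alpha\le c_0$, and put $P_k=S\bar W_k$. With probability at least $1-\delta/2$, for all $k\le n$,*
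$$\|P_k\|^2\le1+K\ell\alpha\,\frac nk,\qquad \|P_k-I\|\le K\ell^2\alpha\,\frac nk . \tag{2}$$

**PROOF.** Replace $A_k$, $W_k$, $\eta$ by $A_k/\mu$, $\sqrt\mu\,W_k$, $\sqrt\mu\,\eta$. We may then assume that $\mu=1$ and $W_0=I$. With $x=\sqrt{\rho/n}$, we have $\eta\rho=x$ and $1/\eta=xn$. Put $u=\log(8dn/\delta)$ and $\theta=49xu$. For small $c_0$, we have $\theta\le1/4$, $\beta_A\le1/4$ and $7x\le1/2$.

Let $\zeta$ be the first $k$ with $\|W_k\|>7$. For $j\le\zeta$, induction gives $W_{j-1}\succ0$ and
$$\tfrac12W_{j-1}\preceq W_j-\eta I\preceq W_{j-1}. \tag{3}$$
Apply Lemma 1 to $Y_j=\eta W_{j-1}A_jW_{j-1}1_{\{j\le\zeta\}}$, with $y=49x$, from each of the $n$ starting times. Apply it also to $Y_j=S^{-1}A_jS^{-1}$, with $y=\rho$. All these conclusions hold together with probability at least $1-\delta/2$, and we work on that event.

Summing (1) shows that, for $i<k\le\min(\zeta,n)$,
$$(1-\theta)(1-\beta_A)\,\eta\sum_{j=i}^{k-1}W_jAW_j\preceq\big(\eta(k-i)+1\big)I+W_i . \tag{4}$$

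*Boundedness.* Suppose that $\zeta\le n$. Let $r=\lceil1/\eta\rceil$, so that $1\le\eta r\le2$. By (3), $\zeta>r$. Let $W$ be the mean of $W_{\zeta-r},\dots,W_{\zeta-1}$. Convexity and (4) give $W^2\preceq WAW\preceq18I$. By (3), $W_\zeta\preceq W+2I$. Thus $\|W_\zeta\|<7$, a contradiction. Hence $\zeta>n$.

*Upper bound.* Take $i=0$ in (4). By convexity,
$$P_k^TP_k=\bar W_kA\bar W_k\preceq\frac{1+2xn/k}{(1-\theta)(1-\beta_A)}\,I .$$
This is the first part of (2).

*Lower bound.* Put $H_j=W_j^{-1}$. The Woodbury identity gives
$$H_j+\eta H_j^2\preceq(W_j-\eta I)^{-1}=H_{j-1}+\eta A_j^{1/2}\big(I-\eta A_j^{1/2}W_{j-1}A_j^{1/2}\big)^{-1}A_j^{1/2}.$$
The last term is at most $\eta(1+14x)A_j$. The second application of Lemma 1 gives
$$\sum_{j\le k}A_j\preceq\big((1+\theta)(1+\beta_A)k+xn\big)A .$$
Summing over $j$, and using $H_0=I\preceq A$, we find
$$\frac1k\sum_{j=0}^{k-1}H_j^2\preceq(1+\epsilon_k)A,\qquad \epsilon_k=K\ell\alpha\,\frac nk .$$
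Let $\bar H$ be the mean of $H_0,\dots,H_{k-1}$. Then $\bar H^2\preceq(1+\epsilon_k)A$. The square root is operator monotone and the inverse is operator convex [4, Ch. V]. Therefore $\bar W_k\succeq\bar H^{-1}\succeq(1-\epsilon_k)S^{-1}$.

Since $\kappa\le\rho\le n$, Lemma 2 gives the second part of (2). ∎

## 3 Adaptive Algorithm for Eigenvectors and Eigenvalues of $A^{-1}B$

Put $C=S^{-1}BS^{-1}$ and $\Gamma_k=S^{-1}B_kS^{-1}$. The eigenvalues of $C$ are $\lambda_1,\dots,\lambda_d$.

**ASSUMPTION (A2).** *Each $B_k$ is symmetric, and $\|C\|\le\lambda_*$ with $\lambda_*>0$. Almost surely, for $k\le n$,*
$$\|\Gamma_k\|\le b,\qquad \|E_{k-1}\Gamma_k^2\|\le v,\qquad \|E_{k-1}\Gamma_k-C\|\le\beta_B .$$

The matrices $A_k$ and $B_k$ may depend on each other. If $B_k\succeq0$ and $\beta_B=0$, we may take $v=b\lambda_*$. Define
$$\varepsilon=\lambda_*\alpha+\sqrt{v/n}+b/n+\beta_B,\qquad \gamma_k=\frac{c_1k}{\varepsilon\ell^4n^2}\,e^{-k\ell/n},\qquad t_k=\sum_{j\le k}\gamma_j, \tag{5}$$
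where $c_1$ is an absolute constant. Let $V_0$ be a uniformly distributed orthogonal matrix, independent of the data. For $k=1,\dots,n$, the algorithm is as follows.

**Step 1.** Update $W_k$ and $\bar W_k$ by (1).

**Step 2.** Put $C_k=\bar W_kB_k\bar W_k$.

**Step 3.** Compute the QR factorization
$$(I+\gamma_kC_k)V_{k-1}=V_kR_k, \tag{6}$$
where $V_k$ is orthogonal and $R_k$ is upper triangular with positive diagonal.

**Step 4.** Put $\Phi_k=\bar W_kV_k$. Let $\Lambda_k$ be diagonal, with $i$th entry $t_k^{-1}\sum_{j\le k}\log(R_j)_{ii}$.

The formula for $\Lambda_k$ is the usual estimator of Lyapunov exponents [2]. For rank-one samples, (6) is a rank-one QR update, which takes $O(d^2)$ operations [10]. If $\Phi_k$ is kept in factored form, each sample therefore costs $O(d^2)$. The first $p$ columns of $V_k$ do not depend on the others and can be computed alone.

**THEOREM 2.** *There are absolute constants $c_0,c_1,K>0$ with the following property. Let A1 and A2 hold, and let $\ell\alpha\le c_0$. With probability at least $1-\delta$,*
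$$\|\Phi_n^TA\Phi_n-I\|\le K\ell^2\alpha,\qquad \|\Phi_n^TB\Phi_n-\Lambda\|\le K\ell^8\varepsilon,\qquad \|\Lambda_n-\Lambda\|\le K\ell^7\varepsilon .$$

We deduce this from a theorem on Oja's rule with biased inputs. The factors $n/k$ below allow for the inaccuracy of the first stage at early times.

**THEOREM 3.** *There are absolute constants $c,K>0$ with the following property. Let $C$ be a symmetric matrix with ordered eigenvalue matrix $\Lambda$, and let $n\ge\ell$. Let $\{C_k\}$ be any adapted symmetric sequence that is independent of $V_0$. Suppose that, for some $\sigma>0$ and almost surely,*
$$\|C\|\le\sigma\sqrt n,\qquad \|E_{k-1}C_k-C\|\le\sigma\frac nk,\qquad \|E_{k-1}C_k^2\|^{1/2}\le\sigma\sqrt n\,\frac nk,\qquad \|C_k\|\le\sigma n\,\frac nk . \tag{7}$$
*Run (6) with $\gamma_k=ck\,e^{-k\ell/n}/(\sigma\ell^2n^2)$. With probability at least $1-\delta/2$,*
$$\|V_n^TCV_n-\Lambda\|\le K\ell^6\sigma,\qquad \|\Lambda_n-\Lambda\|\le K\ell^5\sigma .$$

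The law of $V_0$ is rotation invariant, so in proving Theorem 3 we may assume that $C=\Lambda$. We use the following notation.

- $\operatorname{low}X$ is the strictly lower triangular part of $X$, and $\operatorname{up}X=X-\operatorname{low}X$.
- $[C,X]=CX-XC$.
- For $\tau\ge0$, $(\mathcal D_\tau X)_{pq}=e^{-\tau|\lambda_p-\lambda_q|}X_{pq}$.

The maps $\mathcal D_\tau$ form a semigroup. Because the eigenvalues are ordered,
$$\mathcal D_\tau X=e^{\tau C}Xe^{-\tau C}\ \text{ for lower triangular }X,\qquad \mathcal D_\tau X=e^{-\tau C}Xe^{\tau C}\ \text{ for upper triangular }X. \tag{8}$$

For a bounded $\mathcal F_k$-measurable matrix $X$, possibly complex, define
$$N(X)=\operatorname*{ess\,sup}\max\Big\{\|X\|,\ \sqrt{n\|E_{k-1}XX^*\|},\ \sqrt{n\|E_{k-1}X^*X\|},\ n\|E_{k-1}X\|\Big\}.$$
The index $k$ will be clear from the context. This is a norm equivalent to $\operatorname{ess\,sup}\|X\|$, so it is complete. For deterministic $X$ it equals $n\|X\|$.

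**LEMMA 3.** *The following hold.*

1. *$N(XY)\le N(X)N(Y)$. Multiplying $X$ on either side by an $\mathcal F_{k-1}$-measurable contraction does not increase $N(X)$.*
2. *Both for $N$ and for the spectral norm, the maps $\operatorname{low}$ and $\operatorname{up}$ have norm at most $K\ell$, and $\mathcal D_\tau$ has norm at most $1$. The map $X\mapsto[C,\mathcal D_\tau X]$ has norm at most $\min(2\|C\|,1/\tau)$.*
3. *If $X_1,\dots,X_n$ are real and adapted, with $N(X_k)\le s$, then $\|\sum_kX_k\|\le Ksu$ with probability at least $1-2de^{-u}$, for each $u\ge1$.*

**PROOF.** For the product inequality, use
$$XY(XY)^*\preceq\|Y\|^2XX^*,\qquad (XY)^*XY\preceq\|X\|^2Y^*Y,$$
together with the Cauchy–Schwarz bound $\|E_{k-1}XY\|^2\le\|E_{k-1}XX^*\|\,\|E_{k-1}Y^*Y\|$. The statement on contractions follows by taking them outside the conditional expectations.

For part 2, note that both norms are invariant under deterministic unitary conjugation. Let $D_s$ be diagonal with $p$th entry $e^{\mathrm ips}$, and let $h_\tau(s)=\tau/(\pi(\tau^2+s^2))$. Then, for $\tau>0$,
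$$\operatorname{low}X=\frac1{2\pi}\int_{-\pi}^{\pi}D_sXD_s^*\sum_{r=1}^{d-1}e^{-\mathrm irs}\,ds,\qquad \mathcal D_\tau X=\int_{\mathbb R}e^{\mathrm isC}Xe^{-\mathrm isC}h_\tau(s)\,ds .$$
The first kernel has modulus at most $\min(d,\pi/|s|)$, so its $L^1$ norm is at most $K\log(ed)$. The second kernel is a probability density. Integration by parts shows that $[C,\mathcal D_\tau X]$ is the second integral with $\mathrm ih_\tau'$ in place of $h_\tau$. Finally, $\int|h_\tau'|=2/(\pi\tau)$.

For part 3, the conditional means sum to a matrix of norm at most $s$. The centered terms have norm at most $2s$, and both of their predictable variations have norm at most $s^2$. By the matrix Freedman inequality [18, Cor. 1.3], their sum has norm at least $t$ with probability at most $2d\exp(-t^2/(2s^2+4st/3))$. ∎

We now factor the random product. Put $M_k=(I+\gamma_kC_k)\cdots(I+\gamma_1C_1)$ and $T=t_n$.

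**LEMMA 4.** *Assume the hypotheses of Theorem 3, with $c$ a sufficiently small absolute constant. Then $1/T\le K\ell^4\sigma$. With probability at least $1-\delta/4$, we have $M_n=Le^{TC}U$, where $L$ and $U$ depend only on $\{C_k\}$ and*
$$\|L-I\|\le\tfrac12,\qquad \|U-I\|\le\tfrac12,\qquad \|[C,L]\|\le K\ell^4\sigma .$$

**PROOF.** Until $c$ is fixed, the constants $K$ do not depend on it. Put
$$m=n/\ell,\qquad \omega_k=\gamma_k\sigma n^2/k=c\,\ell^{-2}e^{-k/m}.$$
Write $I+\gamma_kC_k=(I+G_k)e^{\gamma_kC}$, so that
$$G_k=\gamma_k(C_k-C)e^{-\gamma_kC}+\big((I+\gamma_kC)e^{-\gamma_kC}-I\big).$$
By (7), $N(\gamma_k(C_k-C))\le2\omega_k$ and $\sqrt n\,\gamma_k\|C\|\le\omega_k\le1$. The last term is deterministic, and its $N$-norm is at most $Kn\gamma_k^2\|C\|^2\le K\omega_k^2$. Hence $N(G_k)\le K\omega_k$.

*Construction.* Start from $L_0=U_0=I$. Each $L_k$ will be unit lower triangular. Let $\zeta$ be the first $k$ at which $\|L_k-I\|$ or $\|U_k-I\|$ exceeds $1/2$. Put
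$$L_k'=I+\mathcal D_{\gamma_k}(L_{k-1}-I)=e^{\gamma_kC}L_{k-1}e^{-\gamma_kC},\qquad \tilde G_k=(L_k')^{-1}G_kL_k'\,1_{\{k\le\zeta\}} .$$
The event $\{k\le\zeta\}$ is predictable, and on it $\|L_k'-I\|\le1/2$. So $N(\tilde G_k)\le g_k:=K\omega_k$.

By Lemma 3, the map
$$Z\mapsto\tilde G_k-(\operatorname{low}Z)(\operatorname{up}Z)$$
sends the ball $N(Z)\le2g_k$ into itself and is a contraction there, provided that $K\ell^2g_k\le1$. This holds for small $c$. Let $X_k$ and $Y_k$ be the low and up parts of the fixed point. They are real, they vanish when $k>\zeta$, and
$$I+\tilde G_k=(I+X_k)(I+Y_k),\qquad N(X_k)+N(Y_k)\le K\ell\omega_k .$$
Define
$$L_k=L_k'(I+X_k),\qquad U_k=(I+\mathcal D_{t_k}Y_k)U_{k-1}.$$
For $k\le\zeta$, induction and (8) give
$$M_k=(I+G_k)L_k'e^{t_kC}U_{k-1}=L_k(I+Y_k)e^{t_kC}U_{k-1}=L_ke^{t_kC}U_k .$$

*The factors stay near $I$.* Unrolling the definitions gives
$$L_k-I=\sum_{j\le k}\mathcal D_{t_k-t_j}(L_j'X_j),\qquad U_k-I=\sum_{j\le k}(\mathcal D_{t_j}Y_j)U_{j-1}. \tag{9}$$
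For fixed $k$, the summands are adapted, and each has $N$-norm at most $K\ell\omega_j\le Kc/\ell$. Apply part 3 of Lemma 3, with $u=\log(24dn/\delta)\le K\ell$, to these $2n$ sums. Outside an event of probability $\delta/6$, all of them have norm at most $Kc$. Now fix $c$ so that $Kc\le1/2$. Outside that event, $\zeta>n$, and we take $L=L_n$ and $U=U_n$.

*The commutator.* Put $\tau_k=T-t_k$. For $0\le k\le n-m$, keep only the next $\lfloor m\rfloor$ terms of $\tau_k$. Since $m\ge1$,
$$\tau_k\ge\frac{c\,e^{-k/m-1}}{\sigma\ell^2n^2}\sum_{i=1}^{\lfloor m\rfloor}i\ \ge\ \frac{c\,e^{-k/m}}{4e\,\sigma\ell^4}.$$
The case $k=0$ gives the bound on $1/T$. For $1\le k\le n-m$ we obtain $\omega_k/\tau_k\le4e\ell^2\sigma$. For $k>n-m$ we have $e^{-k/m}\le e^{1-\ell}\le1/n$, and so $\omega_k\|C\|\le\sigma$.

By (9),
$$[C,L_n]=\sum_{k\le n}[C,\mathcal D_{\tau_k}(L_k'X_k)].$$
Each summand has $N$-norm at most $K\ell\omega_k\min(2\|C\|,1/\tau_k)\le K\ell^3\sigma$. One more application of Lemma 3, with the same $u$, gives $\|[C,L_n]\|\le K\ell^4\sigma$ outside an event of probability $\delta/12$. ∎

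The next lemma deals with the random start. Its bounds on triangular factors are a crude form of those in [17].

**LEMMA 5.** *Fix $T>0$ and a matrix $U$ with $\|U-I\|\le1/2$. With probability at least $1-\delta/4$ over $V_0$, we have $e^{TC}UV_0=QR$, where $Q$ is orthogonal, $R$ is upper triangular, and*
$$\|[C,Q]\|\le K\ell/T,\qquad \max_i\big|\log|R_{ii}|-T\lambda_i\big|\le K\ell .$$

**PROOF.** Call a matrix *moderate* if its norm is at most $e^{K\ell}$. Write $X_{[q]}$ for the leading $q\times q$ block of $X$. Realize $V_0$ through the QR factorization $\Omega=V_0R_\Omega$ of a standard Gaussian matrix $\Omega$, and put $Z=UV_0$.

The block $(U\Omega)_{[q]}$ has the law of $\Sigma^{1/2}\Omega_q$, where $\Sigma\succeq I/4$ and $\Omega_q$ is a standard $q\times q$ Gaussian matrix. The norm of each row of $\Omega_q^{-1}$ is the reciprocal of the distance from one column of $\Omega_q$ to the span of the others. That distance has the law of the modulus of a standard normal variable. Hence $\Pr(\|\Omega_q^{-1}\|>t)\le q^{3/2}/t$. Also, $E\|\Omega\|^2\le d^2$. So, with probability at least $1-\delta/4$, all the matrices
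$$Z_{[q]}^{-1}=(R_\Omega)_{[q]}\,(U\Omega)_{[q]}^{-1},\qquad 1\le q\le d,$$
are moderate.

On this event $Z=L_*R_*$, with $L_*$ unit lower triangular and $R_*$ upper triangular. Column $q$ of $R_*^{-1}$ is the last column of $Z_{[q]}^{-1}$, padded with zeros. Row $q$ of $L_*^{-1}$ is
$$\big(-(Z_{q1},\dots,Z_{q,q-1})Z_{[q-1]}^{-1},\ 1,\ 0,\dots,0\big).$$
Thus $R_*^{-1}$ and $L_*^{-1}$ are moderate. So are $L_*=ZR_*^{-1}$ and $R_*=L_*^{-1}Z$.

Put $F=e^{TC}L_*e^{-TC}$. By (8), $F^{\pm1}=\mathcal D_T(L_*^{\pm1})$, so both matrices are moderate. Let $F=QR'$ be the QR factorization. Then $R'$ and its inverse are moderate, and
$$e^{TC}Z=QR,\qquad R=R'e^{TC}R_* .$$
The diagonal entries of a triangular matrix are its eigenvalues. This gives the bound on $R_{ii}$.

By (8) again, the matrices
$$e^{-TC}Qe^{TC}=L_*\,\mathcal D_T\big((R')^{-1}\big),\qquad e^{-TC}Q^Te^{TC}=(\mathcal D_TR')\,L_*^{-1}$$
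are moderate. Consider $f(z)=e^{zC}Qe^{-zC}$. Its norm is $1$ on the imaginary axis and at most $e^{K\ell}$ on the lines $\operatorname{Re}z=\pm T$. The three-lines theorem gives $\|f(z)\|\le e^{K\ell|\operatorname{Re}z|/T}$ between these lines. Cauchy's estimate on the circle of radius $T/(K\ell)$ now gives
$$\|[C,Q]\|=\|f'(0)\|\le eK\ell/T. \qquad ∎$$

**PROOF OF THEOREM 3.** Since $\gamma_k\|C_k\|\le\omega_k<1$, every step (6) is well defined, and $M_nV_0=V_nR_n\cdots R_1$. Apply Lemma 4, and then Lemma 5 conditionally on $\{C_k\}$. With probability at least $1-\delta/2$,
$$M_nV_0=JR,\qquad J=LQ,\qquad \|[C,J]\|\le\|[C,L]\|+\tfrac32\|[C,Q]\|\le K\ell^5\sigma .$$
It follows that $J=V_nR''$ with $R''=R_n\cdots R_1R^{-1}$ upper triangular. The singular values of $R''$ are those of $L$, so they lie in $[1/2,3/2]$. Comparing diagonals in $R_n\cdots R_1=R''R$ gives
$$\|\Lambda_n-\Lambda\|\le K\ell/T\le K\ell^5\sigma .$$

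Next, $CV_n=CJ(R'')^{-1}=(JC+[C,J])(R'')^{-1}$. Therefore
$$V_n^TCV_n-C=\big(R''C(R'')^{-1}-C\big)+\Delta,\qquad \Delta=V_n^T[C,J](R'')^{-1}.$$
The left side is symmetric, and the bracketed term is strictly upper triangular. Hence the left side equals $\operatorname{low}\Delta+(\operatorname{low}\Delta)^T+\operatorname{diag}\Delta$. By Lemma 3, its norm is at most $K\ell\|\Delta\|\le K\ell^6\sigma$. ∎

**PROOF OF THEOREM 2.** We have $C_k=P_k^T\Gamma_kP_k$. Suppose that (2) holds at time $k$, which is a predictable event. Then $\|P_k\|^2\le Kn/k$, and so
$$\|C_k\|\le Kb\,\frac nk,\qquad \|E_{k-1}C_k^2\|^{1/2}\le K\sqrt v\,\frac nk .$$
We also have
$$\|P_k^TCP_k-C\|\le K\lambda_*\ell^2\alpha\,\frac nk . \tag{10}$$
Indeed, if $\ell\alpha n/k\le1$, bound the left side by $\lambda_*(1+\|P_k\|)\|P_k-I\|$. Otherwise, bound it by $\lambda_*(1+\|P_k\|^2)$. It follows that
$$\|E_{k-1}C_k-C\|\le K(\lambda_*\ell^2\alpha+\beta_B)\,\frac nk .$$
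Finally, $\alpha\ge n^{-1/2}$ gives $\|C\|\le\varepsilon\sqrt n$. With $\ell\alpha\le1$, it also gives $n\ge\ell$.

Replace $C_k$ by $C$ whenever (2) fails at time $k$. The resulting sequence satisfies (7) with $\sigma=K_1\ell^2\varepsilon$, for an absolute constant $K_1$. Take $c_1=c/K_1$, so that (5) is the gain of Theorem 3. On the event of Theorem 1, no replacement occurs. Thus, with probability at least $1-\delta$,
$$\|P_n-I\|\le K\ell^2\alpha,\qquad \|V_n^TCV_n-\Lambda\|\le K\ell^8\varepsilon,\qquad \|\Lambda_n-\Lambda\|\le K\ell^7\varepsilon, \tag{11}$$
and $\|P_n\|\le K$. Since
$$\Phi_n^TA\Phi_n=V_n^TP_n^TP_nV_n,\qquad \Phi_n^TB\Phi_n=V_n^TP_n^TCP_nV_n,$$
the theorem follows from (10) and (11). ∎

## 4 Consequences and Optimality

### 4.1 Eigenvectors and Convergence With Probability One

Write $X[\mathcal I]$ for the columns of $X$ indexed by $\mathcal I$.

**COROLLARY 1.** *Assume the hypotheses of Theorem 2. With probability at least $1-\delta$, the following holds for all nonempty index sets $\mathcal I,\mathcal J$ at once. If $|\lambda_i-\lambda_j|\ge g>0$ for all $i\in\mathcal I$ and $j\in\mathcal J$, then*
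$$\big\|\Phi[\mathcal J]^TA\,\Phi_n[\mathcal I]\big\|\le K\ell^8\varepsilon/g .$$

**PROOF.** Work on the event (11). The matrix $\Psi=S\Phi$ is orthogonal, and $C\Psi=\Psi\Lambda$. Let $\Lambda_{\mathcal I}$ and $\Lambda_{\mathcal J}$ be the corresponding diagonal blocks of $\Lambda$. Then $Z=\Psi[\mathcal J]^TV_n[\mathcal I]$ satisfies
$$\Lambda_{\mathcal J}Z-Z\Lambda_{\mathcal I}=\Psi[\mathcal J]^T(CV_n-V_n\Lambda)[\mathcal I].$$
For symmetric coefficients whose spectra are at distance at least $g$, the solution of such a Sylvester equation has norm at most $\pi/(2g)$ times that of the right side [4, Sec. VII.2]. So $\|Z\|\le K\ell^8\varepsilon/g$. The matrix in the statement differs from $Z$ by at most $\|P_n-I\|\le K\ell^2\varepsilon/\lambda_*$, and $g\le2\lambda_*$. ∎

This covers single eigenvectors, interior clusters, and leading subspaces with no gap at their boundary.

**COROLLARY 2.** *Let A1 and A2 hold for all $k\ge1$, with the biases at time $k$ bounded by a known multiple of $k^{-1/2}$. Restart the algorithm on consecutive blocks of lengths $2^j$, with $\delta=2^{-j}$, and report the output of the last completed block. With probability one, the three errors in Theorem 2 after $k$ samples are $O(k^{-1/2}\log^8k)$. Each column belonging to a simple eigenvalue converges, up to sign, at the same rate.*

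**PROOF.** On block $j$ we have $\ell=O(j)$, and both $\alpha$ and $\varepsilon$ are $O(2^{-j/2})$. Thus Theorem 2 and Corollary 1 apply for all large $j$. Their failure probabilities are summable, so the Borel–Cantelli lemma gives the result. ∎

For this algorithm, we thus obtain the conclusion of [5] with a rate. We need neither general position nor positivity of $B$.

### 4.2 A Lower Bound

**THEOREM 4.** *Let $d\ge2$, $2\le\rho\le n$, $0<v\le b^2\le nv$ and $\lambda_*\ge\sqrt{v/n}$. Let $\hat\Phi$ be any estimator based on $n$ samples. For each of the inequalities*
$$\|\hat\Phi^TA\hat\Phi-I\|\ge\tfrac1{12}\sqrt{\rho/n},\qquad \|\hat\Phi^TB\hat\Phi-\Lambda\|\ge\tfrac16\sqrt{v/n},$$
*there is an i.i.d. model, satisfying A1 and A2 with zero bias, under which that inequality holds with probability at least $3/8$.*

**PROOF.** We use Le Cam's two-point method. For each inequality we give two models such that every $\hat\Phi$ satisfies it for at least one of them. In each case the one-sample $\chi^2$ divergence is at most $1/(8n)$. The Kullback–Leibler divergence of $n$ samples is then at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$, which gives the probability $3/8$.

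For the first inequality, let $t=\frac14\sqrt{\rho/n}$, $B_k=0$ and $A_k=a\xi_kI$. Here $\xi_k$ is Bernoulli, with mean $1/\rho$ in one model and $(1+t)/\rho$ in the other. The divergence is at most $2t^2/\rho=1/(8n)$. The two means are $\mu I$ and $(1+t)\mu I$. Since $(1+t)(1-t/3)\ge1+t/3$, the error cannot be below $t/3$ for both.

For the second inequality, let $t=b/(6\sqrt{nv})$ and $D=\operatorname{diag}(1,0,\dots,0,-1)$. Let $\xi_k=\pm b$ with probabilities $v(1\pm t)/(2b^2)$, and let $\xi_k=0$ otherwise. Take $A_k=\mu I$, with $B_k=\mu\xi_kD$ in one model and $B_k=-\mu\xi_kD$ in the other. The divergence is
$$\frac{4vt^2}{b^2(1-t^2)}\le\frac1{8n}.$$
Both models have $\Lambda=\frac16\sqrt{v/n}\,D$, while their matrices $B$ have opposite signs. The two errors therefore sum to at least $2\|\Lambda\|$. ∎

In this range of parameters and with zero bias, every estimator has combined error
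$$\lambda_*\|\hat\Phi^TA\hat\Phi-I\|+\|\hat\Phi^TB\hat\Phi-\Lambda\|\ \ge\ \varepsilon/K$$
with probability at least $3/8$ under some admissible model. Once $\ell\alpha\le c_0$, Theorem 2 matches this up to a factor $K\ell^8$.

## 5 Concluding Remarks

For bounded samples with small conditional bias, a cascade of the form proposed in [5] diagonalizes a whole symmetric-definite pencil in one pass. Its spectral-norm error does not depend on the eigenvalue gaps, and for unbiased samples the combined error is nearly minimax. Theorem 3 gives the corresponding result for ordinary eigen-decomposition.

The results have some limits. The finite-sample guarantee concerns the final iterate, and the gains require the horizon and bounds on the data. The memory is $O(d^2)$, as in [5]. We have not treated Sanger's rule, or dependent sequences with a large conditional bias. The power $\ell^8$ has not been optimized, and we report no experiments.

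## References

[1] Z. Allen-Zhu and Y. Li, "First Efficient Convergence for Streaming k-PCA: A Global, Gap-Free, and Near-Optimal Rate," *Proc. IEEE Symp. Foundations of Computer Science*, pp. 487-492, 2017.

[2] G. Benettin, L. Galgani, A. Giorgilli, and J.-M. Strelcyn, "Lyapunov Characteristic Exponents for Smooth Dynamical Systems and for Hamiltonian Systems; A Method for Computing All of Them," *Meccanica*, vol. 15, pp. 9-30, 1980.

[3] K. Bhatia, A. Pacchiano, N. Flammarion, P.L. Bartlett, and M.I. Jordan, "Gen-Oja: A Two-Time-Scale Approach for Streaming CCA," arXiv:1811.08393, 2018.

[4] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

[5] C. Chatterjee and V.P. Roychowdhury, "An Adaptive Stochastic Approximation Algorithm for Simultaneous Diagonalization of Matrix Sequences With Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 19, no. 3, 1997.

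[6] C. Gao, D. Garber, N. Srebro, J. Wang, and W. Wang, "Stochastic Canonical Correlation Analysis," arXiv:1702.06533, 2017.

[7] R. Ge, S.M. Kakade, R. Kidambi, and P. Netrapalli, "The Step Decay Schedule: A Near Optimal, Geometrically Decaying Learning Rate Procedure for Least Squares," *Advances in Neural Information Processing Systems*, 2019.

[8] I. Gemp, C. Chen, and B. McWilliams, "The Symmetric Generalized Eigenvalue Problem as a Nash Equilibrium," arXiv:2206.04993, 2022.

[9] A. Godichon-Baggioni, W. Lu, and B. Portier, "A Full Adagrad Algorithm With O(Nd) Operations," arXiv:2405.01908, 2024.

[10] G.H. Golub and C.F. Van Loan, *Matrix Computations*, fourth ed. Baltimore, Md.: Johns Hopkins Univ. Press, 2013.

[11] A. Gu, S. Kumar, K. Tian, and C. Yang, "Gap-Free Streaming PCA Beyond Rank-One Updates: Near-Optimal Rates and Applications to Differential Privacy," arXiv:2609.26508, 2026.

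[12] D. Huang, J. Niles-Weed, and R. Ward, "Streaming k-PCA: Efficient Guarantees for Oja's Algorithm, Beyond Rank-One Updates," *Proc. Conf. Learning Theory*, 2021.

[13] W. Kahan, "Spectra of Nearly Hermitian Matrices," *Proc. Amer. Math. Soc.*, vol. 48, pp. 11-17, 1975.

[14] E. Oja and J. Karhunen, "On Stochastic Approximation of the Eigenvectors and Eigenvalues of the Expectation of a Random Matrix," *J. Math. Analysis and Applications*, vol. 106, pp. 69-84, 1985.

[15] B.T. Polyak and A.B. Juditsky, "Acceleration of Stochastic Approximation by Averaging," *SIAM J. Control and Optimization*, vol. 30, no. 4, pp. 838-855, 1992.

[16] T.D. Sanger, "Optimal Unsupervised Learning in a Single-Layer Linear Feedforward Neural Network," *Neural Networks*, vol. 2, pp. 459-473, 1989.

[17] A. Sankar, D.A. Spielman, and S.-H. Teng, "Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices," *SIAM J. Matrix Analysis and Applications*, vol. 28, no. 2, pp. 446-476, 2006.

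[18] J.A. Tropp, "Freedman's Inequality for Matrix Martingales," *Electronic Comm. Probability*, vol. 16, pp. 262-270, 2011; arXiv:1101.3039.

[19] J.H. Wilkinson, "Convergence of the LR, QR, and Related Algorithms," *Computer J.*, vol. 8, pp. 77-84, 1965.

[20] H. Xu and H. Li, "Inference and Uncertainty Quantification for Streaming r-PCA," arXiv:2608.18374, 2026.
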